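# The Limits of Correlation Decay under Symmetric Operations

Claude

*Autonomous unpublished manuscript*

## Abstract

Brown-Cohen and Raghavendra showed that a distribution on $[q]^n$ loses its correlations when independent samples are repeatedly combined by transitive symmetric operations. They assume that each coordinate has maximal correlation at most $\rho<1$ with the preceding ones. Their bound for reaching distance $\eta$ from a product distribution is $O_q(s\log^2(qn/\eta))$ iterations, where $s=\log\lambda/\log\rho$ and $\lambda$ is the smallest nonzero marginal probability. We determine how far the bound and the assumption can be improved.

We show that $O((q^2+s)\log(qn/\eta))$ iterations suffice. For $\eta\le c\rho^8/q$, we construct sequences of commutative binary operations that match this bound up to an absolute constant.

We then assume only that no two coordinates are perfectly correlated, and prove a dichotomy. Either the distance to the product of the marginals decays exponentially, or it stays bounded below and every iterate satisfies a linear equation modulo a prime at most $q$. If coordinates may use different operations, then every sequence decorrelates a distribution exactly when its support satisfies no such equation. Finally, an idempotent transitive operation decorrelates every distribution with no perfectly correlated pair exactly when the constraint languages it preserves have bounded width.

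## 1 Introduction

The complexity of a constraint satisfaction problem (CSP) is governed by its polymorphisms, the operations that turn several solutions into another one [Bul17, Zhu20]. An operation also acts on distributions over solutions, and one can ask what remains of a distribution after many applications. Brown-Cohen and Raghavendra [BR15] found that, quite generally, only the marginals matter in the end. This is the main tool behind their minimization algorithm in the value-oracle model.

Some correlations do survive. The uniform distribution on the solutions of $x_1\oplus x_2\oplus x_3=0$ is unchanged by XOR, although iterated majority makes its coordinates independent. In this work we ask which correlations can survive forever, and how long the others can last.

**Iterated operations.** We first fix the process.

**Definition 1.1.** An operation $p:[q]^k\to[q]$ with $k\ge2$ is *transitive* if the permutations of its inputs that leave it unchanged act transitively on $[k]$. A *layer* is an $n$-tuple of transitive operations of a common arity. It is *uniform* if the $n$ operations are equal.

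To apply a layer of arity $k$ to a distribution $\mu$ on $[q]^n$, draw $k$ independent samples and apply the $i$th operation to their $i$th coordinates. Given a sequence of layers, $\mu^{(t)}$ denotes the result of applying the first $t$. We write $\mu^\times$ for the product of the marginals of $\mu$, and set
$$\Delta(\mu)=\|\mu-\mu^\times\|_1 .$$

**Correlation decay.** Let $\rho(X,Y)$ denote maximal correlation. For $0<\lambda\le1/2$ and $0<\rho<1$, call $\mu$ a *$(\lambda,\rho)$-distribution* if all nonzero marginal probabilities are at least $\lambda$ and
$$\rho\big((X_1,\dots,X_{i-1}),X_i\big)\le\rho\qquad\text{for all }i,$$
where $X\sim\mu$. Throughout, $s=\log\lambda/\log\rho$.

**Theorem 1.2 ([BR15]).** For every $(\lambda,\rho)$-distribution and every sequence of uniform layers of a fixed arity, $\Delta(\mu^{(t)})\le\eta$ after $O_q(s\log^2(qn/\eta))$ layers.

### 1.1 Our Results

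Let $r^*=r^*(q,n,\lambda,\rho,\eta)$ be the least integer such that $\Delta(\mu^{(t)})\le\eta$ for all $t\ge r^*$, all $(\lambda,\rho)$-distributions on $[q]^n$, and all sequences of layers. Our first result gives its dependence on all five parameters when $\eta$ is small.

**Theorem 1.3 (Optimal rate).** There are absolute constants $C,c>0$ such that, for all $q,n\ge2$ and $0<\eta<1$,
$$r^*\le C\,(q^2+s)\log\frac{qn}{\eta}.$$
If $\eta\le c\rho^8/q$, then also
$$r^*\ge c\,(q^2+s)\log\frac{qn}{\eta}.$$
The lower bound holds even for uniform layers of commutative binary operations.

As in Theorem 1.2, the operation may change from one layer to the next.

We turn to the hypothesis on $\mu$. Call $\mu$ *pairwise connected* if $\rho(X_i,X_j)<1$ for all $i\ne j$. Unlike the hypothesis of Theorem 1.2, this allows every coordinate to be a function of the others.

**Definition 1.4.** Let $R\subseteq[q]^n$ have projections $A_1,\dots,A_n$, and let $\ell$ be a prime. We say that $R$ *satisfies an equation modulo $\ell$* if there are maps $\sigma_i:A_i\to\mathbb Z_\ell$, not all constant, with $\sum_i\sigma_i(x_i)=0$ for every $x\in R$.

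**Theorem 1.5 (Dichotomy).** Let $\mu$ be pairwise connected, with nonzero marginal probabilities at least $\lambda$. For every sequence of layers, exactly one of the following holds.

1. For some prime $\ell\le q$, the support of every $\mu^{(t)}$ satisfies an equation modulo $\ell$, and $\Delta(\mu^{(t)})\ge2\lambda^{n-2}$ for all $t$.
2. $\Delta(\mu^{(t)})\le Ce^{-ct}$ for all $t$, where $C,c>0$ depend on $\mu$ and the sequence.

This leads to the weakest possible hypothesis for decay under arbitrary layers.

**Theorem 1.6 (Optimal hypothesis).** Let $\mu$ be any distribution on $[q]^n$.

1. Suppose its support satisfies no equation modulo a prime $\ell\le q$. Then $\Delta(\mu^{(t)})\le Ce^{-ct}$ for every sequence of layers. The constants $C,c>0$ depend on $\mu$ and the sequence, and only on $\mu$ and $k$ if all arities are at most $k$.
2. Otherwise, some sequence of binary layers keeps $\Delta(\mu^{(t)})$ bounded away from zero. All its layers after the first are uniform. If $q=2$, the first can be uniform too.

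The bound on the prime matters. Let $\mu$ be uniform on $\{0000,1110,1101,1011,0111\}$. Each coordinate is determined by the other three, so Theorem 1.2 does not apply in any order. The support satisfies no equation modulo $2$, so every sequence of Boolean layers decorrelates it exponentially fast. With a third symbol available, addition modulo $3$ preserves the correlation forever.

Our last result is a probabilistic description of *bounded width*, that is, of solvability by local consistency. An operation is *idempotent* if $p(a,\dots,a)=a$ for all $a$.

**Theorem 1.7 (Bounded width).** For an idempotent transitive operation $p$, the following are equivalent.

1. Iterating $p$ gives $\Delta(\mu^{(t)})\to0$ for every $n$ and every pairwise connected $\mu$ on $[q]^n$.
2. Every finite constraint language preserved by $p$ has bounded width.

When they hold, the convergence is exponential.

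### 1.2 Related Work

Our upper bound follows the plan of [BR15]: separate the linear part of a function from the rest, and play hypercontractivity and the central limit theorem against the finiteness of the alphabet. That paper also observes that OR is almost linear on biased inputs. One of our lower bounds exploits this through the tribes function of Ben-Or and Linial [BL85]. The later paper [BR16] applies correlation decay to linear equations and to linear programming relaxations. We know of no earlier lower bound on $r^*$. Analytic descriptions of algebraic conditions on CSPs go back to Kun and Szegedy [KS09].

Jain, Koehler, Liu and Mossel [JKLM19] study repeated quantization in the reconstruction problem on trees. Their bounds are polynomial in the alphabet size, with unmatched exponents. The idea of following the variance, the fourth moment and the distance to a Gaussian together appears there. Our second lower bound is a linear analogue of their quantized belief propagation. Lemma 5.1 is a weak form of an inequality of Zolotarev [Zol97].

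Equations in our sense are special cases of the *Abelian embeddings* of Bhangale, Khot and Minzer [BKM22]. Bhangale, Khot, Liu and Minzer [BKLM24] proved that, without such an embedding, only noise stable functions can correlate. We use this as a black box, and Lemma 4.5 is related to the merging of symbols in that line of work. Their theorem must exclude every Abelian group, and its bounds involve iterated exponentials. We show that for iterated operations only primes up to $q$ matter, and that the decay is exponential.

### 1.3 Technical Overview

Correlation decays slowly only while the operations imitate real addition. A finite alphabet allows this in two ways. One can add very rare events, as OR does, or add numbers and round the sum to $q$ values. These give the terms $s$ and $q^2$ in the lower bound.

For the upper bound we study the operator that sends a function $h$ to the best estimate of $K^{-1/2}\sum_jh(x_j)$ from the output of a composed operation. We show that its norm from $L^{2+\beta}$ to $L^2$ shrinks by a constant factor every $O(q^2+1/\beta)$ layers. Hypercontractivity lets us take $\beta=\min(1,1/s)$.

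For the dichotomy, an equation at time $t$ forces some function of the composed operation to have bounded degree over $\mathbb Z_\ell$. Such a function cannot be almost constant, which gives the gap. For $\ell>q$, the Cauchy–Davenport theorem forces the degree to grow, so the equation disappears. Once all equations are gone, [BKLM24] brings the distribution close to a product. Its support then has a triangular structure, which lets us reduce to Theorem 1.3 by complex interpolation.

## 2 Background

We assume $q,n\ge2$. Functions on a probability space are considered only on its support. The letters $C,c$ denote positive constants, absolute unless a dependence is stated.

**Compositions.** Applying transitive operations $p_1,\dots,p_t$ in order amounts to one operation $P_t$ of arity $K\ge2^t$, computed by a tree with $p_1$ at the bottom. It is again transitive. A sequence of layers gives one such operation $P_{t,i}$ for each coordinate $i$. Then $\mu^{(t)}$ is the law of $(P_{t,i}(x_i))_{i\le n}$, where $x_i\in[q]^K$ lists the $i$th coordinates of $K$ independent samples.

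**Noise operator.** Every $F\in L^2(\pi^K)$ has an orthogonal decomposition $F=\sum_{S\subseteq[K]}F_S$, where $F_S$ depends only on the variables in $S$ and has mean zero in each of them. The noise operator is $T_\rho F=\sum_S\rho^{|S|}F_S$. It keeps each variable with probability $\rho$ and otherwise resamples it.

**Fact 2.1.** Suppose the nonzero probabilities of $\pi$ are at least $\lambda$, where $\lambda\le1/2$, and let $\beta=\min(1,1/s)$. Then
$$\|T_\rho F\|_{2+\beta}\le\|F\|_2,\qquad \|T_\rho F\|_2\le\|F\|_{(2+\beta)/(1+\beta)}.$$

Indeed, the general hypercontractivity theorem [OD14, Chapter 10] gives both inequalities when $\rho\le(1+\beta)^{-1/2}\lambda^{1/2-1/(2+\beta)}$. This holds because $\rho\le\lambda^\beta\le e^{-\beta/2}\lambda^{\beta/4}$.

**Correlation.** The maximal correlation $\rho(X,Y)$ is the norm of $Uf=\mathbb E[f(X)\mid Y]$ on mean-zero functions. It is less than $1$ exactly when the bipartite support graph of $(X,Y)$ is connected [Wit75]. If $\rho(X,Y)\le\rho$, then $0\preceq U^*U\preceq T_\rho^2$. Taking tensor powers, for $K$ independent copies of $(X,Y)$ we get
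$$\big\|\mathbb E[F(X^1,\dots,X^K)\mid Y^1,\dots,Y^K]\big\|_2^2\le\|T_\rho F\|_2^2\le\langle F,T_\rho F\rangle.\tag{2.1}$$
In particular, layers preserve pairwise connectivity.

## 3 The Rate of Correlation Decay

In this section we prove Theorem 1.3.

### 3.1 The Upper Bound

Fix a distribution $\pi$ on $[q]$ and transitive operations $p_1,p_2,\dots$. Define
$$\theta_t(\rho)=\sup\big\{\langle F,T_\rho F\rangle:\ F=f\circ P_t,\ \mathbb EF=0,\ \|F\|_2\le1\big\},$$
where $f$ ranges over real functions on $[q]$ and the inputs of $P_t$ are drawn from $\pi$.

**Theorem 3.1 (Noise stability).** Suppose the nonzero probabilities of $\pi$ are at least $\lambda$, and let $0<\varepsilon<1$. Then $\theta_t(\rho)\le\varepsilon$ for all $t\ge C(q^2+s)\log(q/\varepsilon)$.

The proof is in Section 6.

*Proof of the upper bound in Theorem 1.3.* Let $Y\sim\mu^{(t)}$. Making the coordinates independent one at a time gives
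$$\Delta(\mu^{(t)})\le\sum_{i=2}^n\sum_{a\in[q]}\mathbb E\,\big|\Pr[Y_i=a\mid Y_1,\dots,Y_{i-1}]-\Pr[Y_i=a]\big|.$$
The variables $Y_1,\dots,Y_{i-1}$ are functions of the first $i-1$ coordinates of the original samples. By (2.1), each term is therefore at most $\theta_t(\rho)^{1/2}$, computed for the marginal and the operations of coordinate $i$. Apply Theorem 3.1 with $\varepsilon=(\eta/qn)^2$. ∎

### 3.2 Two Slow Sequences

Both examples start from a pair $(X,Y)$ of bits, which we identify with two symbols of $[q]$. Let $\nu_u$ be the law in which $\Pr[X=1]=u$, and $Y$ equals $X$ with probability $\rho$ and is otherwise an independent copy. Its maximal correlation is $\rho$. Operations are extended to unused symbols in any commutative way.

**Lemma 3.2 (Rare events).** Let $\nu=\nu_\lambda$, and let $w\ge2$ be a power of two. Some sequence of binary AND and OR operations has $\Delta(\nu^{(t)})\ge\rho^w/32$ at a time $t\ge\frac w2\log_2(1/\lambda)$.

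*Proof.* Apply $\log_2w$ layers of AND. Each coordinate is now $1$ with probability $a=\lambda^w$. Both are $1$ with probability $b=av^w$, where $v=\lambda+\rho(1-\lambda)\ge\rho$.

Next apply $m$ layers of OR, where $M=2^m$ satisfies $1/4<Ma\le1/2$. The number of layers is at least $w\log_2(1/\lambda)-1\ge\frac w2\log_2(1/\lambda)$. By convexity, the covariance of the two outputs is
$$(1-2a+b)^M-(1-a)^{2M}\ge M(b-a^2)(1-a)^{2M}\ge\frac{Ma}{4}(v^w-\lambda^w).$$
Finally, $v^w-\lambda^w\ge(v-\lambda)v^{w-1}\ge\rho^w/2$. ∎

**Lemma 3.3 (Rounded sums).** Let $\nu=\nu_{1/2}$. For every $q\ge2$, some sequence of commutative binary operations on $[q]$ has
$$\Delta(\nu^{(t)})\ge\tfrac15\rho^2e^{-Ct/q^2}\qquad\text{for all }t.$$

*Proof.* Let $(X_t,Y_t)\sim\nu^{(t)}$. Along with the operations, we construct functions $h_t$ such that $h_t(X_t)$ has mean $0$, variance $1$ and fourth moment at most $4$. Start with $h_0=\pm1$. Given $h_t$ and an independent copy $X_t'$ of $X_t$, put
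$$S=\frac{h_t(X_t)+h_t(X_t')}{\sqrt2},\qquad\text{so that }\mathbb ES^4\le\tfrac72 .$$
Once $X_{t+1}=p_{t+1}(X_t,X'_t)$ is chosen, we define $h_{t+1}$, of variance $1$, and $\alpha_{t+1}>0$ by $\mathbb E[S\mid X_{t+1}]=\alpha_{t+1}h_{t+1}(X_{t+1})$.

Suppose $q\ge40$. Divide the range of $\arctan$ into $q$ equal intervals, and let $X_{t+1}$ record the one containing $\arctan S$. This divides $\mathbb R$ into $q$ cells. Let $S_0$ be the point nearest to zero in the closure of the cell of $S$. Then $|S-S_0|\le3.15(1+S^2)/q$, so
$$1-\alpha_{t+1}^2\le\mathbb E(S-S_0)^2\le70/q^2.$$
The new fourth moment is at most $3.5/\alpha_{t+1}^4\le4$.

Suppose $q<40$. Use AND when $u=\Pr[X_t=1]\ge1/2$, and OR otherwise. Then $u$ stays in $[1/4,3/4]$, so the fourth moment is at most $7/3$. For AND we have $\alpha_{t+1}^2=2u/(1+u)\ge2/3$, and OR is symmetric.

In both cases $\alpha_t^4\ge e^{-C/q^2}$. By induction, with $K=2^t$,
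$$\mathbb E\Big[K^{-1/2}\sum_jh_0(x_j)\ \Big|\ P_t\Big]=\alpha_1\cdots\alpha_t\,h_t(P_t).$$
So the degree-one part of $F=h_t\circ P_t$ has norm at least $\alpha_1\cdots\alpha_t$, and
$$\mathbb E[h_t(X_t)h_t(Y_t)]=\langle F,T_\rho F\rangle\ge\rho\,(\alpha_1\cdots\alpha_t)^2.$$
The left side is the integral of $h_t(x)h_t(y)$ against $\nu^{(t)}-(\nu^{(t)})^\times$. The square of this integrand has expectation at most $4$ under the first measure and $1$ under the second. By Cauchy–Schwarz, the integral is at most $(5\Delta(\nu^{(t)}))^{1/2}$. ∎

*Proof of the lower bound in Theorem 1.3.* Let $\mu$ consist of $m=\lfloor n/2\rfloor\ge n/3$ independent copies of one of the pairs $\nu$ above, together with an independent uniform bit if $n$ is odd. This is a $(\lambda,\rho)$-distribution.

Put $x=n/\eta$ and $\delta=5/\sqrt x$. If two distributions are at $\ell_1$ distance at least $\delta$, their affinity $\sum_z\sqrt{P(z)Q(z)}$ is at most $(1-\delta^2/4)^{1/2}$. Affinity is multiplicative, so $\Delta(\nu^{(t)})\ge\delta$ implies
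$$\Delta(\mu^{(t)})\ge2(1-e^{-m\delta^2/8})\ge\min(1,m\delta^2/8)>\eta.$$

For small $c$, the assumption $\eta\le c\rho^8/q$ gives $x\ge q$ and $32\delta\le x^{-1/4}\le\rho^2$. In Lemma 3.2, take the largest power of two $w$ with $\rho^w\ge x^{-1/4}$. Then $w\ge2$ and $w\ge\log x/(8\log(1/\rho))$, so $r^*=\Omega(s\log x)$. Since $\rho^2/(5\delta)\ge x^{1/4}/25$, Lemma 3.3 gives $r^*=\Omega(q^2\log x)$. It remains to note that $\log(qn/\eta)\le2\log x$. ∎

## 4 Correlation Decay and Linear Equations

In this section we prove Theorems 1.5 and 1.6. Let $R_t$ be the support of $\mu^{(t)}$, and let $E_t$ be the set of primes modulo which $R_t$ satisfies an equation. If $A_i$ is the $i$th projection of $R_0$, then $P_{t,i}$ maps $A_i^K$ onto the $i$th projection of $R_t$.

### 4.1 Equations and Degree

Let $\delta_a$ denote evaluation at $a$. A *$d$-cube* is a functional $m_1\otimes\dots\otimes m_K$ on functions $A^K\to\mathbb Z_\ell$, where $d$ of the factors have the form $\delta_a-\delta_b$ and the rest have the form $\delta_a$. The *degree* of $F$ is the largest $d$ for which some $d$-cube is nonzero on $F$, and the zero function has degree $-1$.

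Every $(d+1)$-cube is a difference of two $d$-cubes. A function has degree at least $1$ exactly when it is nonconstant. It has degree at most $1$ exactly when it has the form $\sum_jg_j(x_j)$.

The first two parts of the next lemma are versions of the classical finite-difference and Schwartz–Zippel arguments.

**Lemma 4.1.**

(a) Let $R$ be the support of a pairwise connected distribution. If functions $F_i:A_i^K\to\mathbb Z_\ell$ satisfy $\sum_iF_i(x_i)=0$ on $R^K$, then each has degree at most $n-2$.

(b) If $F:A^K\to\mathbb Z_\ell$ is nonzero of degree at most $d$, and $\pi\ge\lambda$ on $A$, then $\Pr_{\pi^K}[F\ne0]\ge\lambda^d$.

(c) Let $Q:A^K\to B$ be onto, and suppose $\deg(f\circ Q)\ge d$ for every nonconstant $f:B\to\mathbb Z_\ell$. If $H:B^m\to\mathbb Z_\ell$ has degree at least $2$, then $H(Q,\dots,Q)$, on disjoint blocks of variables, has degree at least $2d$.

*Proof.* (a) Fix $i$ and an $(n-1)$-cube on $A_i^K$. Match its difference factors with the coordinates $j\ne i$. Consider the factor $\delta_a-\delta_b$ matched with $j$. Take a path from $a$ to $b$ in the support graph of $(X_i,X_j)$, lift its edges to tuples of $R$, and add these with alternating signs. This gives a signed integer measure on $R$ with $i$th marginal $\delta_a-\delta_b$ and $j$th marginal zero. Lift each remaining factor $\delta_a$ to a point mass on $R$.

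Now apply the product of these measures to $\sum_jF_j=0$. Every term with $j\ne i$ vanishes, so the cube vanishes on $F_i$.

(b) Induct on $K$, the case $K=0$ being trivial. Let $F_a$ be the restriction with first variable $a$. If every $F_a$ is nonzero, apply the hypothesis to each. Otherwise $F_b=0$ and $F_a\ne0$ for some $a,b$. Then $F_a=F_a-F_b$ has degree at most $d-1$, and the probability is at least $\lambda\cdot\lambda^{d-1}$.

(c) Fix all but two arguments of $H$ so that the resulting function $H(u,v)$ has degree $2$. These values can be realized because $Q$ is onto. For some $u,u'$, the function $H(u,\cdot)-H(u',\cdot)$ is nonconstant. So there is a $d$-cube $D_2$ on the second block for which $f(u)=D_2[H(u,Q(\cdot))]$ is nonconstant. There is then a $d$-cube $D_1$ on the first block with $D_1(f\circ Q)\ne0$. Together they give the required $2d$-cube. ∎

**Lemma 4.2.** We always have $E_{t+1}\subseteq E_t$. If $\mu$ is pairwise connected and $t_0=\lceil\log_2q\rceil\lceil\log_2n\rceil$, then $E_{t_0}$ contains no prime larger than $q$.

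*Proof.* Compose an equation for $R_{t+1}$ with the last layer, of arity $k$. This gives functions $F_1,\dots,F_n$ that sum to zero on $R_t^k$. Some $F_i$ is nonconstant, and it remains so after a suitable fixing of all but one argument. Extend each fixed symbol to a tuple of $R_t$, and restrict every $F_j$ accordingly. The result is an equation for $R_t$.

Now let $\ell>q$, fix a coordinate $i$, and group the layers into blocks of $\lceil\log_2q\rceil$. Each block has arity $m\ge q$. Restrict its inputs to the current support. Let $H$ be the composition of the block with a nonconstant $\mathbb Z_\ell$-valued function on its image.

Suppose $H=\sum_jg_j(x_j)$. By transitivity every $g_j$ is nonconstant. By the Cauchy–Davenport theorem, $H$ takes at least $\min(\ell,m+1)>q$ values, which is impossible. So $\deg H\ge2$.

By Lemma 4.1(c) and induction on the blocks, $\deg(\sigma\circ P_{t_0,i})\ge n$ for every $\sigma$ that is nonconstant on the image of $P_{t_0,i}$. By Lemma 4.1(a), $\ell\notin E_{t_0}$. ∎

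### 4.2 Reaching a Triangular Support

An *Abelian embedding* is defined as in Definition 1.4, with any Abelian group in place of $\mathbb Z_\ell$. An embedding always gives an equation modulo some prime. To see this, fix $o\in R$ and subtract $\sigma_i(o_i)$ from $\sigma_i$. The values now generate a nonzero finitely generated group, which maps onto some $\mathbb Z_\ell$.

**Theorem 4.3 ([BKLM24, Theorem 1]).** Let $\nu$ be a distribution on a finite product space whose support has no Abelian embedding. For every $\varepsilon>0$ there is $\delta\in(0,1)$ such that the following holds for all large $K$. If $|F_i|\le1$ and $|\mathbb E_{\nu^K}\prod_iF_i(x_i)|\ge\varepsilon$, then $\langle F_i,T_{1-\delta}F_i\rangle\ge\delta$ for all $i$.

This will bring $\mu^{(t)}$ close to a product. We still cannot apply Theorem 1.3, because the occurrence of a very rare symbol may be determined by the other coordinates. We use the following weaker structure.

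Call $R$ *triangular* if there are a tuple $o\in R$ and an ordering of the pairs $(i,a)$, $a\in A_i\setminus\{o_i\}$, with the following property. For each pair $(i,a)$ there is $x\in R$ with $x_i=a$ such that, for every $j\ne i$, either $x_j=o_j$ or $(j,x_j)$ precedes $(i,a)$.

**Lemma 4.4.** If $E_0=\emptyset$, there is $t_1=t_1(\mu)$ such that $R_{t_1}$ is triangular for every sequence of layers.

*Proof.* For $a\in[q]^n$, let $F_i$ be the indicator of $P_{t,i}=a_i$. Then
$$\mathbb E\prod_iF_i-\prod_i\mathbb EF_i=\sum_i\mathbb E\Big[(F_i-\mathbb EF_i)\prod_{j<i}F_j\Big]\prod_{j>i}\mathbb EF_j .$$
By Theorem 3.1, the noise stability of $F_i-\mathbb EF_i$ at any fixed noise rate tends to zero. Theorem 4.3 therefore gives $\Delta(\mu^{(t)})\to0$, uniformly over sequences.

Next, $\mu$ is pairwise connected, since the indicator of a component of a disconnected pair would give an equation modulo $2$. Let $\rho\in(0,1)$ bound its pairwise correlations, and let $Y\sim\mu^{(t)}$. By Cauchy–Schwarz, (2.1) and Fact 2.1, there is $\gamma=\gamma(\mu)>0$ such that
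$$\Pr[Y_i\in S,\ Y_j\in S']\le\Pr[Y_i\in S]^{1/2+\gamma}\Pr[Y_j\in S']^{1/2}\qquad(i\ne j).\tag{4.1}$$
Put $\alpha_0=(n\sqrt q)^{-1/\gamma}$, and choose $t=t_1$ so that $\Delta(\mu^{(t)})<\alpha_0q^{-n}$ for every sequence.

Let $o_i$ be a most likely value of $Y_i$. The product measure gives $o$ mass at least $q^{-n}$, so $o\in R_t$. Order the other pairs $(i,a)$ by nonincreasing $\alpha=\Pr[Y_i=a]$.

If $\alpha\ge\alpha_0$, the tuple obtained from $o$ by putting $a$ in position $i$ has product mass at least $\alpha_0q^{-n}$. So it lies in $R_t$.

If $\alpha<\alpha_0$, consider the event that $Y_i=a$ and some other coordinate takes a value of probability at most $\alpha$. By (4.1), it has probability at most $n\sqrt q\,\alpha^{1+\gamma}<\alpha$. So some tuple of $R_t$ has $a$ in position $i$ and strictly more likely symbols everywhere else. ∎

### 4.3 Exponential Decay

We use the following case of the two-constants theorem [Ran95]. For $r>1$ there is $\omega>0$ such that every polynomial $g$ with $|g|\le1$ on the disc $|z|\le r$ satisfies
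$$|g(1)|\le\max_{z\in[0,1/2]}|g(z)|^\omega.\tag{4.2}$$
Here $\omega$ is the harmonic measure of the segment, seen from $1$ in the slit disc.

**Lemma 4.5.** If $\nu$ has triangular support, then $\Delta(\nu^{(t)})\le Ce^{-ct}$ for every sequence of layers, with $C,c>0$ depending only on $\nu$ and $q$.

*Proof.* Let $R$ be the support, and let $\lambda\le1/2$ be a lower bound on the nonzero marginal probabilities. Fix $t$ and a point of $[q]^n$, and let $F_i$ indicate that $P_{t,i}$ equals its $i$th entry. For a distribution $\xi$ with the same marginals as $\nu$, put
$$\Lambda(\xi)=\frac12\Big(\mathbb E_{\xi^K}\prod_iF_i-\prod_i\mathbb EF_i\Big).$$

We enlarge the support one symbol at a time, losing a fixed power of $|\Lambda|$ at each step. We maintain sets $B_j\subseteq A_j$ and a distribution $\xi$ with the marginals of $\nu$, such that $\xi\ge\kappa$ on $R\cup\prod_jB_j$. Initially $B_j=\{o_j\}$, $\xi=\nu$, and $\kappa\in(0,1/2]$ is a lower bound for $\nu$ on $R$.

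Let $(i,a)$ be the next pair in the ordering, let $x\in R$ be its tuple, and put $B=B_i\cup\{a\}$. Every tuple $(b,x_{-i})$ with $b\in B$ has mass at least $\kappa$. Let $\Pi$ be the orthogonal projection on $L^2(\nu_i)$ that averages over $B$ and leaves other values unchanged. Let $Uf=\mathbb E_\xi[f(X_i)\mid X_{-i}]$. For complex $f$,
$$\|f\|_2^2-\|Uf\|_2^2=\mathbb E_\xi|f(X_i)-Uf(X_{-i})|^2\ge\kappa\sum_{b\in B}|f(b)-Uf(x_{-i})|^2\ge\kappa\|f-\Pi f\|_2^2.\tag{4.3}$$

Put $N_z=\Pi+z(I-\Pi)$. By (4.3), $UN_z$ is a contraction whenever $|z|^2\le1+\kappa$, and so is its $K$th tensor power. Hence the polynomial
$$g(z)=\frac12\Big(\mathbb E_{\xi^K}\Big[(N_z^{\otimes K}F_i)\prod_{j\ne i}F_j\Big]-\prod_j\mathbb EF_j\Big)$$
has modulus at most $1$ on that disc. Since $g(1)=\Lambda(\xi)$, (4.2) gives $z\in[0,1/2]$ with $|\Lambda(\xi)|\le|g(z)|^\omega$, where $\omega$ depends only on $\kappa$.

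For this $z$, define $\xi'$ as follows. Draw $X\sim\xi$. If $X_i\in B$, then with probability $1-z$ resample $X_i$ from $\nu_i$ conditioned on $B$. Then $g(z)=\Lambda(\xi')$, and the marginals are unchanged. Every tuple is kept with probability at least $\lambda$, and $o_i$ is changed to $a$ with probability at least $\lambda/2$. So the invariant holds for $\xi'$, with $B$ in place of $B_i$ and $\kappa\lambda/2$ in place of $\kappa$.

After at most $qn$ steps, we have $\xi\ge\kappa_*$ on $\prod_iA_i$ and $|\Lambda(\nu)|\le|\Lambda(\xi)|^{\omega_*}$. The distribution $\xi$ depends on the $F_i$, but $\kappa_*,\omega_*>0$ do not. Inequality (4.3) with $B=A_i$ shows that $\xi$ is a $(\lambda,\sqrt{1-\kappa_*})$-distribution. By Theorem 1.3, $|\Lambda(\xi)|\le\Delta(\xi^{(t)})$ is exponentially small, uniformly over such $\xi$. Sum over the $q^n$ points. ∎

### 4.4 Proofs of the Theorems

*Proof of Theorem 1.5.* By Lemma 4.2, the sets $E_t$ decrease and eventually consist of primes at most $q$. If some $E_t$ is empty, apply Lemma 4.4 to $\mu^{(t)}$ and then Lemma 4.5. This gives the second alternative.

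Otherwise some prime $\ell\le q$ lies in every $E_t$. Fix $t$ and an equation for $R_t$ with $\sigma_i$ nonconstant. By Lemma 4.1(a) and (b), $\sigma_i\circ P_{t,i}$ differs from any given constant with probability at least $\lambda^{n-2}$. So the equation fails with at least this probability under $(\mu^{(t)})^\times$. It never fails under $\mu^{(t)}$, and hence $\Delta(\mu^{(t)})\ge2\lambda^{n-2}$. ∎

*Proof of Theorem 1.6.* In the first case $2\notin E_0$, so $\mu$ is pairwise connected. Lemma 4.2 gives $E_{t_0}=\emptyset$, and Lemmas 4.4 and 4.5 give exponential decay. If arities are at most $k$, there are finitely many possibilities for $\mu^{(t_0)}$. For each of these there are finitely many possibilities for the distribution reached in Lemma 4.4. So the constants depend only on $\mu$ and $k$.

In the second case, take an equation modulo $\ell\le q$ and identify $\mathbb Z_\ell$ with a subset of $[q]$. In the first layer use $\sigma_i(a)+\sigma_i(b)$ on coordinate $i$, and afterwards use addition modulo $\ell$. The coordinates then always sum to zero. If $\sigma_i$ is nonconstant, coordinate $i$ is a sum of independent copies of $\sigma_i(X_i)$. It takes no value with probability above $1-\lambda$, where $\lambda$ is the least nonzero marginal probability of $\mu$. Hence $\Delta(\mu^{(t)})\ge2\lambda$.

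When $q=2$, every $\sigma_i$ is affine over $\mathbb Z_2$. The equation then says that some nonempty set of nonconstant coordinates has constant parity. The same argument applies with XOR in every layer. ∎

## 5 Analytic Background

The proof of Theorem 3.1 needs a distance to the Gaussian that contracts under normalized sums. Call a random variable *standardized* if it has mean $0$ and variance $1$, and let $G$ be a standard Gaussian.

For standardized $Z,Z'$ with finite third moments, let $\zeta_1(Z,Z')$ be the supremum of $|\mathbb E\varphi(Z)-\mathbb E\varphi(Z')|$ over $1$-Lipschitz $\varphi$. Let $\zeta_3(Z,Z')$ be the same supremum over $\varphi\in C^3$ with $|\varphi'''|\le1$. These are Zolotarev's metrics [Zol97]. Put $D=\zeta_1+\zeta_3$.

**Lemma 5.1.** If $Z_1,\dots,Z_K$ are independent copies of $Z$ and $K\ge256$, then
$$D\Big(K^{-1/2}\sum_jZ_j,\ G\Big)\le\frac12D(Z,G).$$

*Proof.* Replace the $Z_j$ by independent Gaussians one at a time. If $|\varphi'''|\le1$, each replacement costs at most $K^{-3/2}\zeta_3(Z,G)$.

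If $\varphi$ is $1$-Lipschitz, the first replacement costs at most $K^{-1/2}\zeta_1(Z,G)$. After $j\ge1$ replacements, $\varphi$ is smoothed by a Gaussian of variance $j/K$. The smoothed function has third derivative at most $(K/j)\,\mathbb E|G^2-1|\le K/j$. So the next replacement costs at most $\zeta_3(Z,G)/(j\sqrt K)$.

In total the distance is at most $(2+\ln K)K^{-1/2}D(Z,G)$, and this factor is below $1/2$. ∎

**Lemma 5.2.** Let $Z,Z'$ be standardized.

(a) If $Z$ takes at most $q$ values, then $D(Z,G)\ge1/(2q)$.

(b) If both have fourth moment at most $400$, then $D(Z,Z')\le21\|Z-Z'\|_2$ under every coupling.

*Proof.* (a) Let $\varphi$ be the distance to the set of values of $Z$. The Gaussian density is below $1/2$, so $\Pr[\varphi(G)\le u]\le qu$. Thus $\mathbb E\varphi(G)\ge1/(2q)$, while $\mathbb E\varphi(Z)=0$.

(b) Clearly $\zeta_1\le\|Z-Z'\|_2$. For $\zeta_3$, we may subtract the quadratic Taylor polynomial of $\varphi$ at zero. Then $|\varphi(z)-\varphi(z')|\le|z-z'|(z^2+z'^2)/2$, and Cauchy–Schwarz gives $\zeta_3\le20\|Z-Z'\|_2$. ∎

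## 6 Noise Stability of Symmetric Compositions

In this section we prove Theorem 3.1. Let $\pi_t$ be the law of $P_t$, and let $\mathcal H_t$ be the space of mean-zero functions in $L^2(\pi_t)$. For $t<u$, let $Q$ be the composition of $p_{t+1},\dots,p_u$, and let $K$ be its arity. Define $L_{t,u}:\mathcal H_t\to\mathcal H_u$ by
$$(L_{t,u}h)(a)=\mathop{\mathbb E}_{x\sim\pi_t^K}\Big[K^{-1/2}\sum_jh(x_j)\ \Big|\ Q(x)=a\Big].$$
These operators are contractions in $L^2$. Independence and the tower property give $L_{u,v}L_{t,u}=L_{t,v}$. Expanding the fourth moment of the sum gives
$$\|L_{t,u}h\|_4^4\le\Big\|K^{-1/2}\sum_jh(x_j)\Big\|_4^4\le3\|h\|_2^4+\frac{\|h\|_4^4}{K}.\tag{6.1}$$

### 6.1 Decay of the Linear Part

**Lemma 6.1.** There is an integer $w=O(q^2)$ such that $\|L_{t,t+w}h\|_4\le\frac12\|h\|_4$ for all $t$ and all $h\in\mathcal H_t$.

*Proof.* Let $B=(441q)^2$ and $w=8(B+1)$. Group the layers into $B+1$ blocks of eight, so that each block has arity at least $256$. Let $\|h_0\|_4=1$, and let $h_b$ be the image of $h_0$ after $b$ blocks. Let $S_b$ be the normalized sum of copies of $h_b$ whose conditional expectation is $h_{b+1}$.

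The numbers $v_b=\|h_b\|_2^2\le1$ are nonincreasing. By (6.1) and induction, every $h_b$ and $S_b$ has fourth moment at most $4$. If $v_B\le1/10$, then
$$\|h_{B+1}\|_4^4\le\tfrac3{100}+\tfrac4{256}<\tfrac1{16},$$
as required.

Suppose instead that $v_B>1/10$. For $b\le B$, the standardized variables $h_b/\sqrt{v_b}$ and $S_b/\sqrt{v_b}$ have fourth moment at most $400$. For $b<B$ we have $\langle S_b,h_{b+1}\rangle=v_{b+1}$, so
$$\Big\|\frac{S_b}{\sqrt{v_b}}-\frac{h_{b+1}}{\sqrt{v_{b+1}}}\Big\|_2^2=2-2\sqrt{v_{b+1}/v_b}\le20(v_b-v_{b+1}).$$
Put $D_b=D(h_b/\sqrt{v_b},G)$. Lemmas 5.1 and 5.2(b) give $D_0\le30$ and
$$D_{b+1}\le\tfrac12D_b+95\sqrt{v_b-v_{b+1}}.$$
Sum over $b<B$ and use Cauchy–Schwarz. Since each $h_b$ takes at most $q$ values, Lemma 5.2(a) gives
$$\frac B{2q}\le\sum_{b=1}^BD_b\le30+190\sqrt B\le220\sqrt B.$$
This contradicts the choice of $B$. ∎

Hypercontractivity controls only the $(2+\beta)$th moment. We pass to the fourth moment by truncating and then waiting for the sum to absorb the large values. This is why $q^2$ and $s$ add in the final bound.

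**Lemma 6.2.** For $0<\beta\le1$ there is an integer $\tau=O(q^2+1/\beta)$ such that
$$\|L_{t,t+m\tau}h\|_2\le16^{-m}\|h\|_{2+\beta}$$
for all $t$, all integers $m\ge1$ and all $h\in\mathcal H_t$.

*Proof.* Take $\tau=\lceil20/\beta\rceil+6w$, and let $\|h\|_{2+\beta}=1$. The first $m\lceil20/\beta\rceil$ layers have total arity $K\ge2^{20m/\beta}$. Write $h=h'+h''$, where $h'$ is $h\mathbf 1_{|h|\le\sqrt K}$ minus its mean. Then
$$\|h''\|_2\le K^{-\beta/4}\le2^{-5m},\qquad\|h'\|_2\le1,\qquad\|h'\|_4^4\le4K.$$
By (6.1), these layers send $h'$ to a function of $L^4$ norm at most $7^{1/4}<2$. By Lemma 6.1, the remaining $6mw$ layers reduce this norm to at most $2^{1-6m}$. The image of $h$ therefore has $L^2$ norm at most $2^{-5m}+2^{1-6m}\le16^{-m}$. ∎

### 6.2 From the Linear Part to Noise Stability

Fix $\rho$, write $\theta_t=\theta_t(\rho)$, and let $\tau=O(q^2+s)$ be given by Lemma 6.2 for $\beta=\min(1,1/s)$.

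**Lemma 6.3.** The sequence $\theta_t$ is nonincreasing, and
$$\theta_{t+m\tau}\le\theta_t^2+16^{-m}(1-\theta_t).$$

*Proof.* Define $M_t$ on $L^2(\pi_t)$ by $M_tg=\mathbb E[T_\rho(g\circ P_t)\mid P_t]$. This operator is positive semidefinite, fixes the constants, and has norm $\theta_t$ on $\mathcal H_t$. By Fact 2.1, $\|M_tg\|_{2+\beta}\le\|g\|_2$.

Let $u>t$, let $f\in\mathcal H_u$ have norm $1$, and put $F=f\circ Q\in L^2(\pi_t^K)$. Since the $K$ subtrees are independent,
$$\langle f,M_uf\rangle=\langle F,M_t^{\otimes K}F\rangle=\sum_{S\ne\emptyset}\langle F_S,M_t^{\otimes K}F_S\rangle.$$
By transitivity, $F_{\{j\}}=K^{-1/2}g(x_j)$ for a single function $g\in\mathcal H_t$. From the definition of $L_{t,u}$, we have $g=L_{t,u}^*f$.

The sets of size one contribute $y=\langle g,M_tg\rangle\le\theta_t\|g\|_2^2$. The larger sets contribute at most $\theta_t^2(1-\|g\|_2^2)$. The total is at most $\theta_t$, which proves monotonicity. Since $\theta_t^2\|g\|_2^2\ge\theta_ty$, the total is also at most $\theta_t^2+y(1-\theta_t)$. Finally, for $u=t+m\tau$, Lemma 6.2 gives
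$$y=\langle f,L_{t,u}M_tg\rangle\le16^{-m}\|M_tg\|_{2+\beta}\le16^{-m}.\qquad∎$$

*Proof of Theorem 3.1.* First suppose $\rho\le\rho_0:=1-q^{-2}$. While $\theta_t\ge1/4$, Lemma 6.3 with $m=1$ gives
$$1-\theta_{t+\tau}\ge(1-\theta_t)\big(1+\theta_t-\tfrac1{16}\big)\ge\tfrac98(1-\theta_t).$$
Since $1-\theta_0\ge q^{-2}$, we reach $\theta_t\le1/4$ within $O(\tau\log q)$ layers.

If $\theta_t\le2^{-m-1}$ with $m\ge1$, then
$$\theta_{t+m\tau}\le2^{-2m-2}+16^{-m}\le2^{-2m-1}.$$
So $m$ doubles at a cost of $m\tau$ layers. Starting from $m=1$, we reach $\theta_t\le\varepsilon$ after a total of $O(\tau\log(q/\varepsilon))$ layers.

Now suppose $\rho>\rho_0$, and write $\rho_0=\rho^a$ with $a>1$. Jensen's inequality, applied to the weights $\|F_S\|_2^2$, gives $\theta_t(\rho)\le\theta_t(\rho_0)^{1/a}$. The parameter $s_0=\log\lambda/\log\rho_0$ equals $s/a$ and is at least $q^2/3$. By the first case, $\theta_t(\rho_0)\le\varepsilon^a$ after
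$$O\big(s_0\log(q/\varepsilon^a)\big)=O\big(s\log(q/\varepsilon)\big)$$
layers. ∎

## 7 Correlation Decay for CSPs

Let $p$ be idempotent and transitive, of arity $k$. An *averaging map* is a nonconstant $f:B\to\mathbb Z_\ell$, where $B\subseteq[q]$ is closed under $p$ and $\ell\nmid k$ is prime, such that
$$f(p(x_1,\dots,x_k))=k^{-1}\sum_jf(x_j)\qquad\text{on }B^k.$$
Such a map is onto. Indeed, its image $I$ satisfies $|I+\dots+I|\le|I|$, with $k$ summands, and Cauchy–Davenport forces $I=\mathbb Z_\ell$.

We use the bounded width theorem in the following form [BK14, LZ07, Val09]. All finite languages preserved by a finite idempotent algebra have bounded width if and only if no quotient of a subalgebra is a reduct of a module with more than one element.

In such a quotient, $p=\sum_jr_jx_j$ for endomorphisms $r_j$ of a finite Abelian group. Transitivity makes the $r_j$ equal, and idempotence makes them the inverse of multiplication by $k$. Mapping the group onto some $\mathbb Z_\ell$ gives an averaging map. Conversely, an averaging map gives such a quotient. So condition 2 of Theorem 1.7 says that $p$ has no averaging map.

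*Proof of Theorem 1.7.* Suppose $f$ is an averaging map. Let $\mu$ be uniform on
$$\{x\in B^3:\ f(x_1)+f(x_2)+f(x_3)=0\}.$$
Every binary projection of this relation is $B^2$, so $\mu$ is pairwise connected. The relation is closed under $p$, so by idempotence it is the support of every iterate. Every $E_t$ therefore contains $\ell$, and the proof of Theorem 1.5 shows that $\Delta(\mu^{(t)})$ is bounded away from zero.

Now suppose there is no averaging map. We claim that $\deg(f\circ p)\ge2$ on $B^k$ for every closed $B$, every prime $\ell$ and every nonconstant $f:B\to\mathbb Z_\ell$. Otherwise transitivity gives $f(p(x))=b+\sum_jg(x_j)$ for a constant $b$ and a single function $g$. Idempotence gives $f=b+kg$. So $\ell\nmid k$ and $f$ is an averaging map, which proves the claim. By Lemma 4.1(c), $\deg(f\circ P_t)\ge2^t$ for all $t$.

Let $\mu$ be pairwise connected. By idempotence the supports $R_t$ increase, so they eventually equal a relation $R$ that is closed under $p$. Suppose $R$ satisfies an equation with $\sigma_i$ nonconstant. The functions $\sigma_j\circ P_t$ then sum to zero on $R^{k^t}$. Since layers preserve pairwise connectivity, Lemma 4.1(a) gives $\deg(\sigma_i\circ P_t)\le n-2$ for all $t$. This contradicts the bound above, with $B$ the $i$th projection of $R$. So the first alternative of Theorem 1.5 fails, and the decay is exponential. ∎
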